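# A Short Proof of the REGAL Regret Bound for Weakly Communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main regret bound of Bartlett and Tewari. In a weakly communicating Markov Decision Process (MDP) with $S$ states, $A$ actions and optimal bias span at most $H$, their algorithm REGAL.C has regret at most $16HS\sqrt{AT\log(2AT/\delta)}$ at all times $T$, with probability at least $1-\delta$. The proof uses one concentration lemma and one elementary sum. That sum bounds both the estimation error and the cost of changing policies, so the usual logarithmic count of episodes is not needed.

## 1 INTRODUCTION

Consider an agent acting in an MDP with a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A$ actions. At time $t$ it sees a state $s_t$ and chooses an action $a_t$. Writing $x_t=(s_t,a_t)$, it then earns $r(x_t)$ and moves to a state $s_{t+1}$ drawn from an unknown distribution $P_{x_t}$.

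The MDP is *weakly communicating* if, apart from states that are transient under every policy, any state can be reached from any other under some policy. The optimal gain $\lambda^\star$ is then the same from all initial states, and there is a *bias* vector $h^\star$ satisfying the *optimality equations* [Puterman, 1994],

$$\lambda^\star+h^\star(s)=\max_{a\in\mathcal A}\left(r(s,a)+P_{s,a}^\top h^\star\right),\qquad s\in\mathcal S. \tag{1}$$

The *span* of a vector $h$ is $\mathrm{sp}(h)=\max_s h(s)-\min_s h(s)$, and the *regret* along the agent's trajectory is

$$\Delta(T)=\sum_{t=1}^T\left(\lambda^\star-r(x_t)\right).$$

Bartlett and Tewari [2009, Theorem 2] showed that, given any $H\ge\mathrm{sp}(h^\star)$, their algorithm REGAL.C achieves

$$\Delta(T)=O\left(HS\sqrt{AT\log(AT/\delta)}\right)$$

with probability at least $1-\delta$. This is the result announced in their abstract. We prove it for the same algorithm, with an explicit constant and for all $T$ at once.

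The simplification is easy to state. The algorithm runs in episodes and loses reward in two systematic ways. It loses up to $H$ at each change of episode. It also loses an amount proportional to $H/\sqrt N$ whenever it uses a transition distribution estimated from $N$ samples. These losses are usually bounded by two separate combinatorial arguments. But an episode ends only when some estimate built from $N$ samples has been used $N$ times, and $N\cdot(1/\sqrt N)\ge1$. Thus the bound on the second loss already covers the first.

### 1.1 RELATED WORK

The closest work is the proof of Bartlett and Tewari [2009], which adapts the analysis of UCRL2 [Jaksch et al., 2010]. We keep its use of optimism and its decomposition of the regret. That proof relies on four further results from the UCRL2 analysis:

1. a logarithmic bound on the number of episodes, valid for $T\ge SA$;
2. a bound on a weighted sum of visit counts, obtained by induction;
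3. a bound on the regret in episodes whose confidence set misses the true MDP, based on an $\ell_1$ deviation inequality;
4. a martingale bound for the remaining episodes.

Lemma 2 below does the work of the first two, and Lemma 3 does the work of the last two. Both are proved in full. There is no induction, no division into good and bad episodes, and no separate case for small $T$.

The step we have not seen elsewhere is the lower bound in Lemma 2, which removes the first item. The other ingredients are known. Comparing the count at the start of an episode with half the current count is done, for example, by Ouyang et al. [2017] and Boone and Zhang [2024]. Controlling an $\ell_1$ deviation by a union bound over subsets is the method of Weissman et al. [2003]. Confidence sets valid at all times are used by Asadi et al. [2019] and in the textbook analysis of UCRL2 by Lattimore and Szepesvári [2020, Chapter 38]. The latter still has two counting arguments and two concentration arguments.

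The same rate is attained by the computationally efficient algorithms of Fruit et al. [2018a] and Hong et al. [2025]. The first requires a convergence theory for span-truncated value iteration. The second has the simplest alternative analysis we know. It avoids episodes, but needs a comparison with a discounted MDP tuned to $T$, an inductive proof that clipped value iteration is optimistic, and a bound on the drift of the iterates. These come on top of the concentration bounds and the sum over visit counts. Sharper rates, with leading term $\tilde O(\sqrt{HSAT})$, are known for other algorithms through much longer arguments [Zhang and Ji, 2019, Boone and Zhang, 2024, Zamir et al., 2026].

Bartlett and Tewari also state bounds for two penalized variants, about which we claim nothing. As they point out, the variant in their Theorem 1 cannot be run, because its parameters depend on future visit counts. Fruit et al. [2018b, Appendix A] report a flaw in the proof of their Theorem 3.

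## 2 PRELIMINARIES

As in the original theorem, the rewards $r(s,a)\in[0,1]$ are known to the agent. Fix $\delta\in(0,1)$ and let $L_t=\log(2At/\delta)$. For probability vectors $p,q$ on $\mathcal S$,

$$\max_{f\in[0,1]^{\mathcal S}}(p-q)^\top f=\tfrac12\|p-q\|_1, \tag{2}$$

and the maximum is attained at the indicator $\mathbf 1_B$ of the nonempty set $B=\{s:p(s)\ge q(s)\}$.

We use two textbook facts from probability.

**Hoeffding's lemma** [Hoeffding, 1963]. If $Y$ takes values in $[0,1]$, then $\mathbb E\,e^{\eta(\mathbb EY-Y)}\le e^{\eta^2/8}$ for all real $\eta$.

**Ville's inequality** [Ville, 1939]. A nonnegative supermartingale started at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

## 3 REGAL.C

For a state-action pair $x$, let $N(x;t)$ count the visits to $x$ before time $t$, and let $N(x,s';t)$ count those that led to $s'$. Put

$$N^+(x;t)=\max\{N(x;t),1\},\qquad \hat P^t_x(s')=\frac{N(x,s';t)}{N^+(x;t)}.$$

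The confidence set $\mathcal M(t)$ contains the transition functions $P'$ such that, for every $x$,

$$\|P'_x-\hat P^t_x\|_1\le\sqrt{\frac{12SL_t}{N^+(x;t)}}. \tag{3}$$

Episode $k$ starts at time $t_k$, and we write $N_k(x)=N^+(x;t_k)$. Adding a constant to a bias vector does not affect (1), so we express the constraint $\mathrm{sp}(h)\le H$ as $h\in[0,H]^{\mathcal S}$.

---

**Algorithm 1** REGAL.C [Bartlett and Tewari, 2009]

Input: $H$, $\delta$. For episodes $k=1,2,\ldots$:

1. Let $t_k$ be the current time.
2. Among all $P'\in\mathcal M(t_k)$ and all solutions $(\lambda,h)$ of the optimality equations of $P'$ with $h\in[0,H]^{\mathcal S}$, choose a triple $(P^k,\lambda_k,h_k)$ with the largest $\lambda$.
3. Let $\pi^k$ be a policy attaining the maxima in those equations.
4. Play $\pi^k$ until some pair $x$ has been visited $N_k(x)$ times in this episode.

---

The feasible triples in step 2 form a compact set, so a maximizer exists if the set is nonempty. If it is empty, take $h_k=0$ and any policy. Ties may be broken by any measurable rule. The proof uses maximality only to compare $\lambda_k$ with $\lambda^\star$, so it also applies if step 2 maximizes over a narrower class of models that includes the true one.

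**Theorem 1.** *Run Algorithm 1 from any state of a weakly communicating MDP with $\mathrm{sp}(h^\star)\le H$. With probability at least $1-\delta$, for all $T\ge1$,*

$$\Delta(T)\le16\,HS\sqrt{AT\log(2AT/\delta)}.$$

## 4 ANALYSIS

Give each step $t$ of episode $k$ the *weight* $w_t=1/\sqrt{N_k(x_t)}$. Let $W_T=\sum_{t\le T}w_t$, and let $m_T$ be the number of episodes begun by time $T$.

**Lemma 2.** *On every trajectory, $\;m_T-1\le W_T\le\sqrt{8SAT}$.*

*Proof.* A completed episode $k$ contains $N_k(x)$ visits to some pair $x$. These alone have total weight $\sqrt{N_k(x)}\ge1$, which gives the lower bound.

If step $t$ of episode $k$ is the $j$th visit to $x$ since time $1$, then $j\le2N_k(x)$ by the stopping rule, so $w_t\le\sqrt{2/j}$. Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and then Cauchy-Schwarz,

$$W_T\le\sum_x\sqrt{8N(x;T+1)}\le\sqrt{8SAT}.\qquad\square$$

A *test* is a sequence of vectors $f_t\in[0,1]^{\mathcal S}$, where $f_t$ is determined by the history up to and including $x_t$. For a given test, define

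$$X_T=\sum_{t\le T}\left(P_{x_t}^\top f_t-f_t(s_{t+1})\right),\qquad n_T=\left|\{t\le T:f_t\ne0\}\right|.$$

**Lemma 3.** *Fix at most $SA2^S$ tests. With probability at least $1-\delta$, each of them satisfies $X_T\le\sqrt{Sn_TL_T}$ for all $T\ge1$.*

*Proof.* The inequality is trivial when $n_T=0$. Fix a test and an integer $n\ge1$, and set $\eta=4\sqrt{SL_n/n}$. By Hoeffding's lemma, applied conditionally at each step with $f_t\neq0$, the process $\exp(\eta X_T-\eta^2n_T/8)$ is a supermartingale started at $1$.

Suppose the inequality fails at a time $T$ with $n_T=n$. Since $T\ge n$, we have $X_T>\sqrt{SnL_n}$, so the exponent exceeds $4SL_n-2SL_n=2SL_n$. By Ville's inequality, such a time exists with probability at most

$$e^{-2SL_n}=\left(\frac{\delta}{2An}\right)^{2S}\le\frac{\delta}{4^SAn^2}.$$

Summing over $n$ and over the tests gives at most $\delta S2^{-S}\pi^2/6<\delta$. $\square$

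### 4.1 PROOF OF THEOREM 1

Apply Lemma 3 to the following $SA(2^S-1)+1$ tests:

- for each pair $x$ and each nonempty $B\subseteq\mathcal S$, the test with $f_t=\mathbf 1_B$ if $x_t=x$ and $f_t=0$ otherwise;
- the test with $f_t=h_k/H$ throughout episode $k$ (take $f_t=0$ if $H=0$).

We work on the event given by the lemma. The rest of the argument is deterministic.

If $N(x;t)=n\ge1$, the test for $(x,B)$ has $n_{t-1}=n$ and $X_{t-1}=n(P_x-\hat P^t_x)^\top\mathbf 1_B$. Maximizing over $B$ and using (2) gives $\|P_x-\hat P_x^t\|_1\le2\sqrt{SL_t/n}$, so $P_x$ satisfies (3). If $N(x;t)=0$, then (3) holds because its left side is $1$. Hence the true MDP is feasible in step 2 of every episode, and $\lambda_k\ge\lambda^\star$.

For a step $t\le T$ in episode $k$, the choice of $\pi^k$ now gives

$$
\begin{aligned}
\lambda^\star-r(x_t)&\le\lambda_k-r(x_t)=(P^k_{x_t})^\top h_k-h_k(s_t)\\
&=(P^k_{x_t}-P_{x_t})^\top h_k+\left[P_{x_t}^\top h_k-h_k(s_{t+1})\right]+\left[h_k(s_{t+1})-h_k(s_t)\right].
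\end{aligned}
$$

Both $P^k$ and $P$ lie in $\mathcal M(t_k)$, so by (2) and the triangle inequality the first term is at most $H\sqrt{12SL_T}\,w_t$. The second terms sum to at most $H\sqrt{STL_T}$, by the last test. The third terms telescope to at most $H$ in each episode, for a total of at most $Hm_T$. Using both sides of Lemma 2,

$$
\begin{aligned}
\Delta(T)&\le H\left(\sqrt{12SL_T}\,W_T+\sqrt{STL_T}+W_T+1\right)\\
&\le\left(\sqrt{96}+1+\frac{\sqrt8+1}{\sqrt{\log2}}\right)HS\sqrt{ATL_T},
\end{aligned}
$$

where the last step also uses $L_T\ge\log2$. The constant is less than $16$. $\square$
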